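# Lower Bounds for the Inductive Inference of Finite Interleaving with Repeated Actions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The identification of interleaving expressions over a multiset of $k$ actions is studied in the dialogue of Ross, in which a deterministic learner proposes expressions and can be corrected only by positive counterexamples. When no action is repeated, Ross's bound of $(k^2-k)/2$ counterexamples is shown to be optimal within a factor $2+o(1)$. When actions may be repeated, as his language allows, no polynomial bound holds. Every learner needs $2^{\Omega(k)}$ rounds in the worst case, whatever its computing power, even if each action occurs at most three times and each target term has at most two actions. With one repeated action of unrestricted multiplicity and no synchronization, the number of rounds is $2^{\Theta(k)}$. Polynomial-time PAC learning is shown to be as hard as learning Boolean formulas, both when each action occurs at most twice and when the target has two terms over two letters.

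**Key words:** inductive inference, exact identification, PAC learning, interleaving, shuffle, lower bounds, expander graphs.

## 1 Introduction

An interleaving expression describes sequential processes running side by side, and its traces are the orders in which their actions can be observed. Ross [14] studied the inference of a language $\mathcal I$ of such expressions over a known multiset $\Sigma$ of $k$ actions. His learner presents hypotheses to a teacher, who replies with target traces that they fail to generate. He bounded the number of counterexamples by $(k^2-k)/2$, and concluded that exact identification and PAC learning of $\mathcal I$ are tractable.

His algorithm deals with a repeated action by numbering its occurrences from left to right in each example. This loses information. For the target $ab\parallel ac$, the examples $abac$ and $acab$ become $a_1ba_2c$ and $a_1ca_2b$, and the algorithm proposes $a.(a\parallel b\parallel c)$. That hypothesis generates all four target traces and also $abca$, so no positive example can correct it.

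The main result of this paper is that no other algorithm can restore a polynomial bound in this dialogue. Even when every action occurs at most three times, every deterministic learner can be forced through $2^{\Omega(k)}$ rounds (theorem 13). No complexity assumption is used. The worst-case numbers of rounds, for targets without synchronization, are as follows.

| Repetitions in $\Sigma$ | Rounds |
|---|---|
| none | $\Theta(k^2)$ |
| only one action is repeated | $2^{\Theta(k)}$ |
| each action occurs at most three times | at least $2^{\Omega(k)}$, at most $2^{O(k\log k)}$ |

For polynomial-time PAC learning the boundary is located exactly, under standard cryptographic assumptions. Learning is possible without repetitions, and impossible once actions may occur twice. It is also impossible for the interleaving of two binary words.

Section 2 defines the language and constructs the traces used by the teacher. Section 3 treats exact identification, and section 4 treats PAC learning. Open problems and related work are in section 5.

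## 2 Language definition and properties

### 2.1 Definition

**Definition 1** A *term* is a string of actions. A *plain expression* has the form $w_1\parallel\cdots\parallel w_r$, where the $w_i$ are terms. Its trace set, denoted by $\mathcal T$, consists of the strings whose positions can be partitioned into subsequences spelling $w_1,\dots,w_r$. An *expression* is a sequence $E_1.E_2.\cdots.E_s$ of nonempty plain expressions, called blocks, and its trace set is the concatenation $\mathcal T(E_1)\cdots\mathcal T(E_s)$. It is *over* $\Sigma$ if its traces are arrangements of the multiset $\Sigma$. □

Plain expressions are those with an empty synchronization set. By theorem 15 of [14], a well-behaved expression with synchronization is equivalent to a sequence of blocks, in which each synchronizing action forms its own block. Definition 1 therefore covers all of Ross's hypotheses. The targets in the lower bounds will be plain.

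Expressions with the same traces are identified. For example, the term $aaa$ can be replaced by $a\parallel a\parallel a$. A term with one action is a *singleton*. An expression *rejects* the strings that are not among its traces. Throughout, $k=|\Sigma|$, counted with multiplicity.

### 2.2 Trace properties of graph expressions

**Definition 2** Let $G$ be a simple bipartite graph with sides $A$ and $B$, identified with its edge set. The alphabet $\Sigma_G$ contains $\deg(v)$ copies of each vertex $v$. It also contains one or more new *idle* actions, each occurring once. For $F\subseteq G$, the plain expression $E_F$ over $\Sigma_G$ has one term $ab$ for each edge $ab\in F$, where $a\in A$ and $b\in B$. All its other terms are singletons. □

Deleting an edge replaces $ab$ by $a\parallel b$. Hence $F\subseteq F'$ implies $\mathcal T(E_{F'})\subseteq\mathcal T(E_F)$, and $E_\emptyset$ generates every arrangement of $\Sigma_G$. The first lemma shows that deleting edges is the only way to generalize $E_G$.

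**Lemma 3** *If $H$ is an expression over $\Sigma_G$ and $\mathcal T(E_G)\subseteq\mathcal T(H)$, then $H=E_F$ for some $F\subseteq G$.*

**Proof:** Each idle action is first in one trace of $E_G$ and last in another. So $H$ has only one block, and the idle actions are singletons in it.

Every term of $H$ is a subsequence of every trace of $E_G$. These traces include all strings that list the copies of the vertices of $A$ in any order, then those of $B$ in any order, and then the idle actions. Thus a term cannot contain two different vertices from one side, or a vertex of $B$ before a vertex of $A$. Every remaining term has the form $a^ib^j$.

Fix $a\in A$ and $b\in B$. Concatenate the terms of $E_G$, beginning with those that contain $b$ but not $a$, and continuing with $ab$ if it is an edge. Restricted to the actions $a$ and $b$, this trace has the form $b^*aba^*$ if $ab\in G$, and $b^*a^*$ otherwise. So at most one term of $H$ contains both $a$ and $b$. If there is one, it equals $ab$, and $ab\in G$. Finally, terms $a^i$ and $b^j$ can be split into singletons. □

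Let $c$ give each vertex an integer *capacity* with $0\le c(v)\le\deg(v)$. Let $I$ list the idle actions, and put
$$t(c)=\prod_{a\in A}a^{c(a)}\ \prod_{b\in B}b^{\deg(b)-c(b)}\ \prod_{a\in A}a^{\deg(a)-c(a)}\ \prod_{b\in B}b^{c(b)}\ \cdot I .$$

**Lemma 4** *$t(c)\in\mathcal T(E_F)$ if and only if each edge of $F$ can be assigned to one of its ends so that every vertex $v$ receives at most $c(v)$ edges.*

**Proof:** Call the copies in the first and fourth products *good*. Vertex $v$ has $c(v)$ good copies. A copy of $a\in A$ precedes a copy of $b\in B$ exactly when at least one of the two is good.

If $E_F$ generates $t(c)$, assign each edge to an end at which its term uses a good copy. Conversely, given an assignment, give each edge its own good copy at the assigned end. Then give it any unused copy at the other end. There are enough copies, since $v$ has $\deg(v)$ of them. The singletons take what remains. □

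The next theorem provides one trace that tests a whole connected subgraph. Removing any single edge of that subgraph makes the trace acceptable.

**Theorem 5** *Let $X$ be a set of at least two vertices whose induced subgraph $G[X]$ is connected. There is an arrangement $t_X$ of $\Sigma_G$ such that, for every $F\subseteq G$,*
$$E_F\text{ rejects }t_X\iff G[X]\subseteq F .$$

**Proof:** Choose a spanning tree $R$ of $G[X]$. For every other edge of $G[X]$, choose one end as its *owner*, and let $o(v)$ count the edges owned by $v$. Put
$$c(v)=\deg_R(v)-1+o(v)\quad(v\in X),\qquad c(v)=\deg(v)\quad(v\notin X),$$
and let $t_X=t(c)$. If $G[X]$ has $g$ edges, then
$$\sum_{v\in X}c(v)=2(|X|-1)-|X|+\bigl(g-(|X|-1)\bigr)=g-1 .$$
So the edges of $G[X]$ cannot all be assigned. By lemma 4, $E_F$ rejects $t_X$ when $G[X]\subseteq F$.

Now suppose that an edge $e$ of $G[X]$ is missing from $F$. It suffices to assign all the edges of $G-e$. Assign each edge outside $G[X]$ to an end outside $X$, and each owned edge other than $e$ to its owner. The tree edges are handled in two cases.

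(i) If $e\in R$, root the two components of $R-e$ at the ends of $e$, and assign each tree edge to its parent end. Every $v\in X$ receives $\deg_R(v)-1$ tree edges.

(ii) If $e\notin R$, root $R$ at the owner of $e$, and again assign each tree edge to its parent end. Every vertex $v$ other than the root receives $\deg_R(v)-1$ tree edges. The root receives one more than this, which takes the place of $e$. □

For example, let $G$ have the edges $a_1b$ and $a_2b$, and omit the idle actions. Taking all three vertices gives $t_X=ba_1a_2b$. This is rejected by $a_1b\parallel a_2b$, and is generated as soon as either term is split.

**Corollary 6** *If $F\subsetneq F'$, then $\mathcal T(E_{F'})\subsetneq\mathcal T(E_F)$. Different edge sets give different trace sets.*

**Proof:** Apply theorem 5 to the two ends of an edge on which the sets differ. □

## 3 Exact identification from positive examples

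### 3.1 The problem

**Definition 7** A *learner* is a deterministic strategy, with no limit on time or memory. It is given $\Sigma$ and one trace of an unknown target $E$. In each *round* it presents an expression $H$ over $\Sigma$. If $\mathcal T(E)\not\subseteq\mathcal T(H)$, the teacher chooses a counterexample from $\mathcal T(E)\setminus\mathcal T(H)$. Otherwise the dialogue ends, and it is successful if $\mathcal T(H)=\mathcal T(E)$. The learner *identifies* a class if the dialogue ends successfully for every target in the class and every teacher. □

This is the dialogue of figure 1 of [14]. Sections 3.2.3 and 3.3 of that paper require that an interactive learner's hypotheses be correctable by counterexamples. The consequence is the familiar ban on overgeneralization [1].

**Lemma 8** *Suppose that a learner identifies a class $\mathcal C$, and presents $H$ after receiving the set $S$ of examples. Then every $E'\in\mathcal C$ with $\mathcal T(E')\subsetneq\mathcal T(H)$ rejects a member of $S$.*

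**Proof:** Otherwise the dialogue so far is also a legal dialogue for the target $E'$, and it ends unsuccessfully at $H$. □

Conversely, a learner identifies $\mathcal C$ if it always presents a member of $\mathcal C$ whose trace set is inclusion-minimal among those containing the examples. Call this a *minimal learner*. It never receives the same example twice, so it needs at most $k!=2^{O(k\log k)}$ rounds.

### 3.2 No repeated actions

**Theorem 9** *If $\Sigma$ consists of $k$ distinct actions, then $(k^2-k)/2$ counterexamples suffice to identify the expressions over $\Sigma$. Every learner that identifies the plain ones can be forced to receive $\lfloor (k-1)^2/4\rfloor$ counterexamples.*

**Proof:** The upper bound is Ross's argument. Every trace set is the set of linear extensions of a partial order. So each counterexample to a minimal learner reverses a pair of actions that had the same order in all earlier examples.

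For the lower bound, set one action $z$ aside and split the rest evenly into $A$ and $B$. Call an arrangement *basic* if all of $A$ precedes all of $B$. Let the target consist of singletons. The teacher starts with a basic trace, and returns a basic trace whenever the hypothesis rejects one.

As in lemma 3, a hypothesis that generates all basic traces has one block, and its terms are singletons or pairs $ab$ with $a\in A$ and $b\in B$. If it has a term $ab$, the teacher returns $(A-a)\,b\,a\,(B-b)\,z$, with each set listed in any order.

Consider the $|A||B|$ expressions that have one term $ab$ and otherwise only singletons. By lemma 8, each must reject an example before the dialogue ends. Each counterexample is rejected by at most one of them, and the first example by none. □

### 3.3 One repeated action

One repeated action already makes the dialogue exponentially long. In this case the bound degrades gradually if some overgeneralization is forgiven. In the *$q$-tolerant* dialogue, the teacher answers "too general" when $\mathcal T(E)\subsetneq\mathcal T(H)$, and the dialogue continues. The learner must reach the target after at most $q$ such answers. Definition 7 is the case $q=0$.

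**Theorem 10** *Let $k\ge3$ and $m=\lfloor(k-1)/2\rfloor$. There is an alphabet of size $k$, with at most one repeated action, over which identifying the plain expressions in the $q$-tolerant dialogue takes at least $2^{m/(q+1)}$ rounds in the worst case.*

**Proof:** Let $G$ be the star with edges $a_1b,\dots,a_mb$, and use $k-2m$ idle actions. Consider the $2^m$ targets $E_{F^*}$, all with the same first example from $\mathcal T(E_G)$.

The teacher's counterexample can be made to depend on the hypothesis $H$ alone. If $H$ rejects a trace of $E_G$, the teacher returns the lexicographically first such trace. Otherwise $H=E_F$ by lemma 3. If $F\subseteq F^*$, the hypothesis is correct or too general. If $F\not\subseteq F^*$, the teacher returns $t_X$, where $X$ is the set of ends of $F$. Since $G[X]=F$, this is a counterexample by theorem 5.

The whole dialogue is now determined by the set of rounds in which no counterexample is returned. This set is nonempty and has at most $q+1$ members, the last of which is the final round. If $N$ rounds always suffice, there are at most $N^{q+1}$ such sets. Different targets need different dialogues by corollary 6, so $N^{q+1}\ge2^m$. □

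**Theorem 11** *If only one action $b$ is repeated in $\Sigma$, then a minimal learner identifies the plain expressions in $2^{O(k)}$ rounds.*

**Proof:** Attach a start marker and an end marker to every term and every trace. The *delimiters* of an occurrence of $b$ in a term are the nearest symbols other than $b$ on its two sides. Suppose that a plain hypothesis $H$ rejects a counterexample $t$.

If some term has two unrepeated actions $x,y$ in the opposite order to $t$, record the property "$x$ precedes $y$ in a common term".

Otherwise, the delimiters of each occurrence of $b$ in $H$ bound an open interval of $t$. The occurrences cannot be matched to distinct copies of $b$ inside their intervals, since such a matching would generate $t$. By Hall's theorem, some set of occurrences outnumbers the copies of $b$ in the union of its intervals. This remains true for one connected component of the union. Let $P$ be the set of symbols other than $b$ in the closure of that component, and let $r$ be the number of copies of $b$ in it. Record the property "more than $r$ occurrences of $b$ have both delimiters in $P$".

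In both cases $H$ has the recorded property, and no plain expression generating $t$ has it. So no property is recorded twice. There are at most $k^2+(k+1)2^{k+2}$ properties. □

### 3.4 At most three occurrences of each action

In a star, the teacher can test all the surviving edges at once. In a graph of bounded degree this is impossible, because a few deletions disconnect it. The teacher will instead test the largest surviving component.

Let $\Gamma$ be a connected simple graph with $n\ge2$ vertices and $m$ edges. For a set $D$ of edges, let $K(D)$ be the edge set of the component of $\Gamma-D$ that has more than $n/2$ vertices. Put $K(D)=\emptyset$ if there is no such component, and let $\beta$ be the least size of a set $D$ with $K(D)=\emptyset$. A connected subgraph that has more than $n/2$ vertices and avoids $D$ lies in that component. Hence
$$K(D')\cap D=\emptyset\ \Longrightarrow\ K(D')\subseteq K(D).\tag{1}$$

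Let $G$ be the incidence graph of $\Gamma$: the side $A$ consists of the edges of $\Gamma$, and the side $B$ consists of its vertices. For $F\subseteq G$, call an edge of $\Gamma$ *damaged* if at least one of its two incidences is missing from $F$.

If $C$ is a nonempty connected set of edges of $\Gamma$, then $C$ together with its end vertices induces a connected subgraph of $G$. The edges of this subgraph are exactly the incidences of members of $C$. Theorem 5 therefore gives a trace $t[C]$ such that
$$E_F\text{ rejects }t[C]\iff\text{no edge of }C\text{ is damaged in }F.\tag{2}$$

**Theorem 12** *Every learner that identifies $\{E_F:F\subseteq G\}$ can be forced through at least $\exp\bigl(\beta(\beta-1)/(4m)\bigr)$ rounds.*

**Proof:** *The teacher.* The target is $E_\emptyset$, so every arrangement is a positive example. The first example is a trace of $E_G$. If a hypothesis rejects a trace of $E_G$, the teacher returns that trace. Otherwise the hypothesis is some $E_F$ by lemma 3, and the round is called *proper*. Let $D$ be its set of damaged edges. If $K(D)\ne\emptyset$, the teacher returns $t[K(D)]$, which is a counterexample by (2).

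The learner must eventually present $E_\emptyset$, so there is a first proper round with $K(D)=\emptyset$. The teacher's replies from that round on are immaterial. Let $D_1,\dots,D_N$ be the damaged sets of the proper rounds up to and including it.

*What each round requires.* We claim that
$$\text{for all }i\le N\text{ and }z\in D_i\text{ there is }l<i\text{ with }K(D_l)\cap(D_i-z)=\emptyset.\tag{3}$$
To see this, restore the missing incidences of $z$ in the $i$th proper hypothesis. The new expression has damaged set $D_i-z$, and has strictly fewer traces by corollary 6. By lemma 8 it rejects an earlier example. It generates every trace of $E_G$, so this example is $t[K(D_l)]$ for some $l<i$. Now (2) gives (3).

*Deleting edges in advance.* Fix any set $Z$ of edges of $\Gamma$. We claim that
$$\text{for all }i\le N\text{ there is }j\le i\text{ with }D_j\cap Z=\emptyset\text{ and }K(D_j\cup Z)\subseteq K(D_i).\tag{4}$$
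The proof is by induction on $i$. If $D_i\cap Z=\emptyset$, take $j=i$ and apply (1). Otherwise choose $z\in D_i\cap Z$, and take $l<i$ from (3). The induction hypothesis gives $j\le l$ with $D_j\cap Z=\emptyset$ and $K(D_j\cup Z)\subseteq K(D_l)$. Thus $K(D_j\cup Z)$ avoids $D_i-z$. It also avoids $z$, because $z\in Z$. By (1), it is contained in $K(D_i)$.

*Counting.* Apply (4) with $i=N$. Since $K(D_N)=\emptyset$, for every $Z$ there is a $j$ such that $D_j$ is disjoint from $Z$ and $|D_j\cup Z|\ge\beta$.

Let $Z$ consist of $s=\lfloor\beta/2\rfloor$ edges drawn uniformly and independently. For every outcome, some $D_j$ of size at least $\beta/2$ is disjoint from $Z$. A fixed set of that size is disjoint from $Z$ with probability at most $(1-\beta/(2m))^s$. Therefore
$$1\le N\left(1-\frac{\beta}{2m}\right)^{s}\le N\exp\left(-\frac{\beta(\beta-1)}{4m}\right).\qquad\square$$

**Theorem 13** *There is a constant $\gamma>0$ with the following property. For every sufficiently large $k$, there is an alphabet of size $k$ in which each action occurs at most three times, and over which every learner that identifies the plain expressions can be forced through $2^{\gamma k}$ rounds. This holds even if the target's terms are promised to have at most two actions.*

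**Proof:** There is a constant $h>0$ such that, for every sufficiently large even $n$, some simple cubic graph $\Gamma$ on $n$ vertices has at least $h|S|$ edges leaving each set $S$ of at most $n/2$ vertices [7].

Suppose that $K(D)=\emptyset$. Then every component of $\Gamma-D$ is such a set, and all the edges leaving it belong to $D$. Summing over the components gives $2|D|\ge hn$. Thus $\beta\ge hn/2$, while $m=3n/2$, and theorem 12 gives $2^{\Omega(n)}$ rounds.

In $\Sigma_G$, each vertex of $\Gamma$ occurs three times and each edge occurs twice, making $6n$ occurrences in all. Take the largest even $n$ with $6n<k$, and use $k-6n$ idle actions. □

## 4 PAC learning of $\mathcal I$

Ross's PAC result bounds the number of random examples needed. This section concerns the time needed to use them.

**Definition 14** A class is *efficiently PAC learnable* [16] if some algorithm does the following for every target and every distribution on arrangements of $\Sigma$. Given $\Sigma,\epsilon,\delta$ and labelled random examples, it runs in time polynomial in $k$, $1/\epsilon$ and $1/\delta$. With probability at least $1-\delta$, it returns a predictor with error at most $\epsilon$. The predictor may be any polynomial-time program. □

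**Theorem 15** *Suppose that Boolean formulas are PAC learnable, with arbitrary polynomial-time predictors, in time polynomial in their size, the number of variables, $1/\epsilon$ and $1/\delta$. Then there are probabilistic polynomial-time algorithms for inverting RSA, recognizing quadratic residues, and factoring Blum integers.*

**Proof:** See Kearns and Valiant [10]. □

A formula of size $s$ is equivalent to one of depth $d=O(\log s)$ [15]. Push the negations to the leaves, and pad by repeating subformulas. The formula $\varphi$ is then a complete binary tree with alternating levels of $\wedge$ and $\vee$, and this *shape* depends only on $d$. It has $L=2^d$ leaves, which carry literals $\ell_1,\dots,\ell_L$ over $n$ variables.

Each construction below produces an alphabet of size polynomial in $n$ and $L$, which depends only on $n$ and $d$. It also produces a plain expression $E_\varphi$ and, for each input $x\in\{0,1\}^n$, a trace $t_x$. The trace is computable in time polynomial in $n$ and $L$, without knowledge of the leaf literals.

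### 4.1 At most two occurrences of each action

**Theorem 16** *There is such a construction in which each action occurs at most twice, and $E_\varphi$ rejects $t_x$ if and only if $\varphi(x)=1$.*

**Proof:** Turn the shape into a directed network with one arc $j$ for each leaf, composing in series for $\wedge$ and in parallel for $\vee$. Call arc $j$ *true* if $\ell_j(x)=1$. Then $\varphi(x)=1$ exactly when a path of true arcs leads from the source to the sink.

The alphabet has two copies each of $a'_j$, $b_j$, $b'_j$ and $a_{j,\ell}$, for every arc $j$ and every literal $\ell$. It has one copy each of $\sigma$ and $\tau$. Write $a_j$ for $a_{j,\ell_j}$. The terms of $E_\varphi$ are as follows.

- Each arc $j$ has the three terms $a_jb_j$, $a_jb'_j$ and $a'_jb'_j$.
- Each node has one term. It lists $a'_j$ for the entering arcs and then $b_j$ for the leaving arcs, both in increasing order of $j$. The source term begins with an additional $\sigma$, and the sink term ends with an additional $\tau$.
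- The copies of the unused actions $a_{j,\ell}$ are singletons.

Let $U$ list the actions $a_{j,\ell}$ with $\ell(x)=0$. Let $P$ list those with $\ell(x)=1$, followed by $a'_1\cdots a'_L$. Let $Q=b_1\cdots b_Lb'_1\cdots b'_L$. Put
$$t_x=U\,U\,P\,Q\,\tau\,\sigma\,P\,Q .$$
Call the copies in the first $PQ$ *early*, and those in the second *late*.

Suppose that $E_\varphi$ generates $t_x$. Let $j$ be a true arc from $u$ to $v$, and suppose that the term of $u$ uses the late $b_j$. Then $a_jb_j$ is entirely early. This forces $a_jb'_j$ to be entirely late, and hence $a'_jb'_j$ to be entirely early. So the term of $v$ uses the late $a'_j$, and everything after it in that term is late.

The source term uses only late copies after $\sigma$. A path of true arcs would therefore force the sink term to use a late copy before $\tau$, which is impossible. Thus $\varphi(x)=0$.

Conversely, let $\varphi(x)=0$, and let $R$ be the set of nodes reachable from the source along true arcs. The sink is not in $R$. Give late copies to the terms of the nodes in $R$, and early copies to the other node terms. It remains to place the three terms of each arc $j$, say from $u$ to $v$.

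(i) If $v\in R$, make $a'_jb'_j$ early. Give $a_jb'_j$ the second copy of $a_j$ and the late $b'_j$. Give $a_jb_j$ the first copy of $a_j$, which precedes both copies of $b_j$.

(ii) If $v\notin R$, make $a'_jb'_j$ late. Give $a_jb'_j$ the first copy of $a_j$ and the early $b'_j$. Either $u\notin R$ and the remaining $b_j$ is late, or the arc is false and the second copy of $a_j$ lies in $UU$. In both cases the remaining copies spell $a_jb_j$. □

### 4.2 Two terms over two letters

A *pattern* is a string over $\{?,0,*\}$. It matches binary strings as follows: $0$ matches $0$, $*$ matches either bit, and $?$ matches $0$ or the empty string. Encode bits and pattern symbols by
$$[0]=aaabbb,\quad[1]=aababb,\qquad\langle?\rangle=aaabbb,\quad\langle0\rangle=a^6b^6,\quad\langle*\rangle=a^5bab^5,$$
and extend both codes by concatenation.

**Lemma 17** *If $\langle\pi\rangle$ and $[y][0]^r$ have the same length, then $\langle\pi\rangle\in\mathcal T([y]\parallel[0]^r)$ if and only if $\pi$ matches $y$.*

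**Proof:** The *height* of a prefix is its number of $a$'s minus its number of $b$'s. Every codeword ends at height zero and has positive height in its interior. Heights add under interleaving. So whenever the trace finishes a codeword, both terms are at codeword boundaries.

A copy of $\langle?\rangle$ is therefore one $[0]$, taken from either term. A codeword of length 12 is an interleaving of two codewords of length 6. They come from different terms, since otherwise the height would be zero in the middle. Now $\langle0\rangle$ is a trace of $[0]\parallel[0]$, but not of $[1]\parallel[0]$, because it has no $b$ before an $a$. The string $\langle*\rangle$ is a trace of both.

Thus every interleaving gives a match. Conversely, a match gives an interleaving of $[y]$ with some power of $[0]$, and the lengths force the exponent to be $r$. □

**Lemma 18** *For each shape with $L$ leaves there are an integer $M\le3L-2$ and efficiently computable sets $P_j(0),P_j(1)\subseteq\{1,\dots,M\}$ with the following property. Leaf values $v_1,\dots,v_L$ make the formula true if and only if there are $s_1\le\dots\le s_L$ with $s_j\in P_j(v_j)$.*

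**Proof:** Induction on the shape. For a leaf, take $M=1$, $P_1(1)=\{1\}$ and $P_1(0)=\emptyset$. Now let the two subformulas have bounds $M_1$ and $M_2$.

For $\wedge$, shift the sets of the second subformula up by $M_1$, and take $M=M_1+M_2$.

For $\vee$, shift them up by $M_1+2$, and take $M=M_1+M_2+2$. Insert $M_1+2$ into every set of the first subformula, and $M_1+1$ into every set of the second. A sequence for either subformula extends to the whole formula by using the inserted value throughout the other. Conversely, a nondecreasing sequence cannot use both inserted values, so one of its two parts is a sequence for that subformula. □

**Theorem 19** *There is a construction over the letters $a,b$ in which $E_\varphi$ has two terms, and $E_\varphi$ generates $t_x$ if and only if $\varphi(x)=1$. One of the terms is a power of $aaabbb$ that depends only on $n$ and $d$.*

**Proof:** Number the literals $0,\dots,2n-1$, number string positions from zero, and put $\Lambda=2n(M+1)$. For each leaf $j$, define $W_j\in\{0,*\}^\Lambda$ as follows. For each literal $\ell$ and each $0\le s\le M$, position $\ell(M+1)+M-s$ holds $*$ exactly when $s\in P_j(\ell(x))$. Let
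$$\pi_x=\ ?^M\,W_1\,?^M\,W_2\cdots ?^M\,W_L\,?^M .$$
Let $y_\varphi$ be the binary string of length $L\Lambda+M$ whose ones are at the positions $(j-1)\Lambda+\ell_j(M+1)+M$, for $1\le j\le L$.

In an alignment of $\pi_x$ with $y_\varphi$, exactly $M$ of the symbols $?$ consume a bit. Let $s_j$ count those that precede $W_j$. The possible sequences are exactly those with $0\le s_1\le\dots\le s_L\le M$. The $j$th one of $y_\varphi$ falls on position $\ell_j(M+1)+M-s_j$ of $W_j$, and a zero matches every pattern symbol. So the alignment is a match exactly when $s_j\in P_j(\ell_j(x))$ for all $j$.

By lemma 18, $\pi_x$ matches $y_\varphi$ if and only if $\varphi(x)=1$. Put $t_x=\langle\pi_x\rangle$ and $E_\varphi=[y_\varphi]\parallel[0]^{L(\Lambda+M)}$. The lengths agree, and lemma 17 applies. □

**Corollary 20** *Expressions without repeated actions are efficiently PAC learnable. If any of the three problems in theorem 15 is hard, then neither of the following classes is:*

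*(i) plain expressions in which each action occurs at most twice;*

*(ii) plain expressions with two terms over two letters.*

**Proof:** Without repetitions, a trace set is defined by a conjunction of statements "$x$ precedes $y$". There are fewer than $k^2$ such statements, and conjunctions are efficiently learnable [16].

Given a learner for (i) or (ii), replace each labelled example $x$ of an unknown formula by $t_x$, reversing the label in case (i). By theorem 16 or 19, the new examples are labelled by $E_\varphi$. A predictor for $E_\varphi$ then gives a predictor for $\varphi$ with the same error, and theorem 15 applies. □

## 5 Conclusion

The tractability of Ross's inference problem rests on the actions being distinct. In that case one DAG summarizes all the examples, and his bound on the number of counterexamples can be improved by at most a constant factor. With repetitions, one trace can show that a large collection of terms is wrong without showing which term is at fault. A learner that may not overgeneralize must then work through exponentially many such collections.

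Some cases remain open. The number of rounds is not determined here when each action occurs at most twice, or when the number of different actions is bounded; corollary 20 concerns PAC learning only. Theorem 13 is proved for deterministic learners that never overgeneralize, and only theorem 10 allows for a more tolerant teacher. There is also a gap between $2^{\Omega(k)}$ and $2^{O(k\log k)}$ for general alphabets.

Overgeneralization from positive data was analysed by Angluin [1]. The query model, and the style of counting in theorem 10, come from [2]. Her lower bounds for equivalence queries [3] concern a teacher who may also choose negative counterexamples. The traces in theorem 9 are those used by Duan, Ouyang and Wang [8] to compute the VC-dimension of partial orders. The edge assignments in lemma 4 are degree-constrained orientations, as studied by Hakimi [9]. The last two steps of theorem 12 adapt the removal of wide clauses by restrictions in resolution lower bounds [5, 6].

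Membership in an interleaving of arbitrarily many words is NP-complete [17], but this does not bound the number of rounds needed by a learner of unlimited power. Peng and Chen [12] study the computation of minimal interleaving expressions in which every symbol occurs once. The closest precedent for section 4 is the work of Angluin, Aspnes, Eisenstat and Kontorovich [4]. By encoding formula evaluation in string matching, they proved cryptographic hardness, over a sufficiently large alphabet, for learning the set of supersequences of a word. Query learning of these shuffle ideals is studied in [11]. The reductions in section 4 follow the framework of Pitt and Warmuth [13].
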